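# The dimension of the bootstrap distribution in change-point regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fine structure of the bootstrap distribution of the least squares change-point estimator when the jump is small, so that the estimator is uncertain by a large number $L$ of design points. We prove that the usual nonparametric bootstrap puts nearly all its mass on only $L^{\delta+o(1)}$ of them. The exponent $\delta$ is free of the error law and the design. It is the Hausdorff dimension of the limiting bootstrap distribution, it is given by a filtering formula for the Bessel process, and $0.59<\delta<0.66$. The confidence set formed by the most frequently selected locations has limiting coverage zero at every nominal level. The $m$ out of $n$ bootstrap has a sharp transition: if $(m/n)\log(\text{number of bins})\to c$, the total variation error of its histogram tends to $2\Phi(\sqrt{c/\pi})-1$. The residual and smoothed bootstraps give consistent histograms.

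## 1 Introduction

Consider $n$ independent observations from the model
$$Y=\alpha_n\mathbf 1_{Z\le\zeta_0}+\beta_n\mathbf 1_{Z>\zeta_0}+\epsilon,\tag{1}$$
where $\epsilon$ has mean zero and variance $\sigma^2$. When the jump is small, the least squares estimator of $\zeta_0$ misplaces about
$$L=4\sigma^2/(\alpha_n-\beta_n)^2$$
observations. Resampling the data attaches a selection frequency to each of these candidate locations. We ask how many of the candidates the bootstrap actually uses, and whether the true one is among them.

Earlier work concerns weak convergence. For a fixed jump, Seijo and Sen (2011) proved that the smoothed and $m$ out of $n$ bootstraps are consistent. They also gave strong evidence against resampling residuals and against sampling from the empirical distribution function (ECDF). Yu (2014) established the inconsistency of the ECDF bootstrap in threshold regression. For small jumps, the estimator converges to the maximizer of a Brownian motion with triangular drift (Yao, 1987; Bai, 1994), and valid bootstraps appear in Antoch et al. (1995), Hušková and Kirch (2008) and Cho and Kirch (2022). In cube root problems the ECDF bootstrap is known to add a second Brownian motion to the limiting criterion (Abrevaya and Huang, 2005; Sen et al., 2010). These results do not describe individual selection frequencies or finely binned histograms.

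The closest probabilistic work concerns a Brownian motion beside a frozen Brownian path. Burdzy and Nualart (2002) study the support of the resulting hitting measure, and Benjamini and Shamov (2018) show that this measure is singular. Mallein and Miłoś (2018) show that a typical frozen path strictly increases the persistence exponent. To our knowledge, no dimension has been identified, either for the hitting time or for the time of the maximum.

We obtain three results.

1. The limit of the ECDF bootstrap distribution is singular, with dimension
$$\delta=1-\tfrac12\,\mathbf E\Big[\mathbf E\big(R_1^{-1}\,\big|\,R_s+B_s,\ s\le1\big)^2\Big]\in(0.59,\,0.66).\tag{2}$$
Here $R$ is a three-dimensional Bessel process started at $0$ and $B$ is an independent Brownian motion.
2. The same exponent governs the actual bootstrap, down to single observations. The most frequently selected locations that make up any fixed share of the mass number $L^{\delta+o(1)}$. With probability tending to one, none of them is within $L^{1/3}$ observations of the truth.
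3. The condition $m=o(n)$ does not make the histogram of the $m$ out of $n$ bootstrap consistent. We find the necessary and sufficient condition, and the exact error in the critical window.

Our method also gives the dimension of the hitting measure mentioned above.

Section 2 fixes the setting. Section 3 studies the limiting random measure and couples it with the bootstrap. Section 4 treats selection frequencies, Section 5 treats histograms, and Section 6 gives extensions. The longer proofs are in the Appendix.

## 2 The model and the resampling schemes

The laws of $Z$ and $\epsilon$ do not depend on $n$. Let $m=m_n\le n$ be the resample size. We assume the following throughout.

- **(I)** $\epsilon$ is independent of $Z$, and has a continuous law with mean $0$, variance $\sigma^2>0$ and finite moments of all orders.
- **(II)** $Z$ has a continuous distribution function $F$ with $0<F(a)<F(\zeta_0)<F(b)<1$. Near $\zeta_0$ it has a continuous density $f$, and $f(\zeta_0)>0$.
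- **(III)** $L\to\infty$ and $L=o(m)$.

Since $L$ may grow arbitrarily slowly, the results also describe the limit in which $n\to\infty$ first and the jump tends to zero afterwards.

Let $(\hat\alpha_n,\hat\beta_n,\hat\zeta_n)$ minimize the residual sum of squares over $\mathbb R^2\times[a,b]$, with the smallest possible $\hat\zeta_n$. Stars denote the same estimators computed from a bootstrap sample, and $\mathbf P_{\mathfrak X}$ is probability given the data. Put $k(\zeta)=\#\{i:Z_i\le\zeta\}$, and write $k_0=k(\zeta_0)$, $\hat k=k(\hat\zeta_n)$ and $k^*=k(\zeta_n^*)$.

We use the four schemes of Seijo and Sen (2011). In the first three, $m=n$.

**Scheme 1 (ECDF bootstrap).** Draw $n$ pairs with replacement from the data.

**Scheme 2 (Residual bootstrap).** Keep the $Z_i$, and add resampled centered residuals to the fitted step function.

**Scheme 3 (Smoothed bootstrap).** Proceed as in Scheme 2, but draw a new design from an estimate $\hat F_n$ with density $\hat f_n$. We require that $\hat F_n\to F$ uniformly and that $\hat f_n\to f$ uniformly near $\zeta_0$, both in probability.

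**Scheme 4 ($m$ out of $n$ bootstrap).** Draw $m$ pairs with replacement from the data.

## 3 The limiting bootstrap measure

Let $W$ and $W'$ be independent two-sided standard Brownian motions. For $\rho\in(0,1)$ put $\bar\rho=\sqrt{1-\rho^2}$ and
$$U(t)=\rho W(t)+\bar\rho W'(t)-|t|,\qquad \tau=\operatorname*{argmax}_{t\in\mathbb R}U(t),\qquad \mu_\rho=\mathbf P(\tau\in\cdot\mid W).$$
The process $W$ will represent the data and $W'$ the resampling, with $\rho^2=m/(m+n)$.

The unconditional law $\nu$ of $\tau$ does not depend on $\rho$. It has exponential tails and a bounded, continuous, positive density (Yao, 1987). We call $r=2^{-j}$ a dyadic mesh, and the intervals $[ir,(i+1)r)$ its cells. The cell containing $\tau$ is $I_r$.

### 3.1 The dimension

With $R$ and $B$ as in (2), define
$$X=\rho R+\bar\rho B,\qquad \psi(\rho)=\mathbf E\Big[\mathbf E\big(R_1^{-1}\mid X_s,\ s\le1\big)^2\Big],\qquad \delta(\rho)=1-\rho^2\psi(\rho).$$
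The constant in (2) is $\delta=\delta(2^{-1/2})$. The next two results are proved in Sections A.2 and A.3.

**Lemma 3.1.** *For $0<\rho<1$,*
$$\frac2\pi+\frac{\rho^2(4/\pi-1)^2}{1+\rho^2(2-8/\pi)}\ \le\ \psi(\rho)\ \le\ \frac2\pi+\rho^2\Big(1-\frac2\pi\Big).$$
*In particular $0<\delta(\rho)<1$, $\psi(0+)=2/\pi$, and $0.590<\delta<0.657$.*

**Theorem 3.1.** *Almost surely, $\log\mu_\rho(I_r)/\log r\to\delta(\rho)$ as $r\to0$ through dyadic meshes. Hence, for almost every $W$, the measure $\mu_\rho$ is carried by a set of Hausdorff dimension $\delta(\rho)$ and vanishes on every Borel set of smaller dimension. In particular, it is atomless and singular with respect to $\nu$.*

The idea is as follows. On each side of $\tau$, the path of $W$ is a Bessel process observed in noise, whereas near a fixed time it is a Brownian motion. Every dyadic scale therefore carries a fixed amount of information about $\tau$, and this amount is the loss of dimension. Studying a random measure from a point sampled from it goes back to Kahane and Peyrière (1976).

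### 3.2 Weak correlation

When $\rho$ is small each scale carries little information, but the contributions add up. For probability measures $P$ and $Q$, let $\|P-Q\|_r=\frac12\sum_I|P(I)-Q(I)|$, where the sum is over the cells of mesh $r$. Let $\Phi$ be the standard normal distribution function. The next result is proved in Section A.4.

**Theorem 3.2.** *Let $r_n\to0$ be dyadic, and let $\rho_n^2\log(1/r_n)\to c\in[0,\infty]$. Then*
$$\|\mu_{\rho_n}-\nu\|_{r_n}\xrightarrow{\ \mathbf P\ }2\Phi\big(\sqrt{c/\pi}\big)-1 .$$
*If $c<\infty$, then moreover*
$$\ell_n:=\log\frac{\mu_{\rho_n}(I_{r_n})}{\nu(I_{r_n})}\rightsquigarrow N(2c/\pi,\,4c/\pi).$$

### 3.3 A coupling

Weak convergence cannot transfer these theorems to the bootstrap. We need a coupling that is accurate almost to a single observation, and that keeps the data and the resampling separate.

We state it for a triangular array with a deterministic, ordered design. After an affine change of the response,
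$$Y_i=d\,\mathbf 1_{i\le k_0}-d\,\mathbf 1_{i>k_0}+\epsilon_i,\qquad d=L^{-1/2}.\tag{3}$$
The $\epsilon_i$ are i.i.d. with mean $0$ and variance $1$. Their law may depend on $n$, provided each moment stays bounded. We assume (III), and that $k(a)/n<k_0/n<k(b)/n$ converge to distinct points of $(0,1)$. Under Scheme 1 or 4, let $w_i$ be the number of times that observation $i$ is drawn.

**Proposition 3.1.** *Let $\eta>0$. On an extension of the probability space the following hold.*

*(i) There is $\tau_0\sim\nu$ such that $\mathbf P\big(|(\hat k-k_0)/L-\tau_0|>L^{-1+\eta}\big)\to0$.*

*(ii) Suppose that the errors have a continuous law. Put $N=(1+n/m)L$ and $\rho^2=m/(m+n)$. One can construct $W$ and $W'$ so that $\mathcal G=\sigma\big((\epsilon_i),W\big)$ is independent of $(w_i)$, $\mathcal G$ is independent of $W'$, and*
$$\mathbf P\big(|(k^*-k_0)/N-\tau|>L^{-1+\eta}\big)\to0 .$$

Thus, given $\mathcal G$, the variable $k^*$ has its bootstrap law and $\tau$ has law $\mu_\rho$. The proof is in Section A.5.

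We apply the proposition conditionally on the design. Conditions on a random design that hold in probability hold almost surely along subsequences, which is enough for convergence in probability.

## 4 Singularity of the ECDF bootstrap

Under Scheme 1, let $p_n(k)=\mathbf P_{\mathfrak X}(k^*=k)$. Fix a level $\gamma\in(0,1)$. List the splits $k$ in decreasing order of $p_n(k)$, and let $H_n$ be the shortest initial segment with mass at least $\gamma$. Then $\{\zeta:k(\zeta)\in H_n\}$ is the bootstrap analogue of a highest posterior density region.

**Theorem 4.1.** *Under (I)–(III):*

*(i) $-\log p_n(k^*)/\log L\to\delta$ in probability, jointly over the data and the resample;*

*(ii) $\log|H_n|/\log L\to\delta$ in probability;*

*(iii) $\mathbf P\big(\operatorname{dist}(k_0,H_n)\le L^s\big)\to0$ for every $s<1-\delta$, and in particular for $s=1/3$.*

*The coverage probability of $\{\zeta:k(\zeta)\in H_n\}$ therefore tends to zero for every $\gamma$.*

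**Proof.** Fix a small $\eta>0$, use the coupling of Proposition 3.1(ii), and take a dyadic $r\in[1/L,2/L)$. By Theorem 3.1, with probability tending to one,
$$L^{-\delta-\eta}\le\mu_\rho(I_r)\le L^{-\delta+\eta}.$$

At most $L^{\delta+\eta}$ cells have $\mu_\rho$-mass at least $L^{-\delta-\eta}$. So, with probability tending to one, $k^*$ lies in a $\mathcal G$-measurable set of at most $CL^{\delta+2\eta}$ integers. Conditioning on $\mathcal G$ gives
$$\mathbf P\big(p_n(k^*)<L^{-\delta-3\eta}\big)\le CL^{-\eta}+o(1).$$

Conversely, at most $L^{\delta-3\eta}$ integers have $p_n(k)>L^{-\delta+3\eta}$. If $k^*$ is one of them and the coupling succeeds, then $I_r$ belongs to a $\mathcal G$-measurable family of at most $CL^{\delta-2\eta}$ cells. Those cells of the family with mass at most $L^{-\delta+\eta}$ have total mass at most $CL^{-\eta}$. This proves (i).

By (i), with probability tending to one, the set $\{p_n\ge L^{-\delta-\eta}\}$ has bootstrap mass above $\gamma$, and the set $\{p_n>L^{-\delta+\eta}\}$ has mass below $\gamma/2$. On this event
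$$H_n\subset\{p_n\ge L^{-\delta-\eta}\},\qquad \tfrac\gamma2L^{\delta-\eta}\le|H_n|\le L^{\delta+\eta},$$
which gives (ii).

Finally, Lemma A.4 shows that, given the design, $\mathbf E\,p_n(k)\le CL^{-1+\eta}$ uniformly over $|k-k_0|\le L$. We may take $s\ge 0$. Markov's inequality and a union bound show that the probability in (iii) is at most $CL^{s-1+\delta+2\eta}+o(1)$. This tends to zero for small $\eta$. $\square$

**Remark.** By Proposition 3.1(i), a deterministic set that contains $\hat k-k_0$ with probability $\gamma$ must have at least $L^{1-o(1)}$ elements. The concentration in (ii) is thus created by the resampling. The theorem makes no claim about intervals formed from bootstrap quantiles.

## 5 Consistency of bootstrap histograms

Choose a bin width $h=h_n$ such that
$$h=o(L),\qquad h\ge L^{\eta_0}\ \text{ for some }\eta_0>0.\tag{4}$$
The bulk of the law of $n(\hat\zeta_n-\zeta_0)$ then occupies of order $L/h$ bins. The total variation error of the bootstrap histogram is
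$$e_n=\frac12\sum_{j\in\mathbb Z}\Big|\mathbf P_{\mathfrak X}\big(m(\zeta_n^*-\hat\zeta_n)\in[jh,(j+1)h)\big)-\mathbf P\big(n(\hat\zeta_n-\zeta_0)\in[jh,(j+1)h)\big)\Big|.$$
Both results of this section are proved in Section A.7.

### 5.1 Schemes 2 and 3 (Residual and smoothed bootstraps)

These schemes detach the errors from their locations, so the observed noise leaves no local trace in the resample.

**Proposition 5.1.** *Under (I)–(III) and (4), $e_n\to0$ in probability for Schemes 2 and 3.*

### 5.2 Schemes 1 and 4 (Resampling pairs)

**Theorem 5.1.** *Assume (I)–(III) and (4), and let $(m/n)\log(L/h)\to c\in[0,\infty]$. Then, for Scheme 4,*
$$e_n\xrightarrow{\ \mathbf P\ }2\Phi\big(\sqrt{c/\pi}\big)-1 .$$
*In particular, $e_n\to1$ in probability for Scheme 1.*

For example, let $L=n^u$ and $h=L^s$ with $u,s\in(0,1)$. Subject to (III), the histogram is consistent if and only if $m=o(n/\log n)$.

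Any $m=o(n)$ satisfying (III) gives weak consistency, as one sees by letting $L/h$ grow slowly. So in this example $m\sim n/\sqrt{\log n}$ gives a weakly consistent bootstrap whose histogram has the largest possible limiting error.

## 6 More general Brownian problems

The proof of Theorem 3.1 uses only that the drift is locally Lipschitz and that the maximum is attained at a unique point. It therefore holds with $t^2$ in place of $|t|$. The conditional law of $\operatorname{argmax}\{W(t)+W'(t)-t^2\}$ given $W$, which arises from the ECDF bootstrap in one-dimensional cube root problems, thus also has dimension $\delta$. We have not proved analogues of Proposition 3.1 for those problems.

A hitting time constrains the path on one side only, and so loses half as much dimension. The next result is proved in Section A.8.

**Proposition 6.1.** *Let $\tau'=\inf\{t\ge0:\rho W(t)+\bar\rho W'(t)=1\}$. The conditional law of $\tau'$ given $W$ almost surely has dimension $(1+\delta(\rho))/2$, in the sense of Theorem 3.1.*

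For $\rho^2=1/2$ this is, up to scaling, the measure of Benjamini and Shamov (2018). Its dimension lies between $0.79$ and $0.83$. We do not know a closed form for $\delta$.

## A Appendix

We use the following published results.

- **(F1)** (Sakhanenko, 1985.) Let $p>2$, and let $\xi_1,\dots,\xi_J$ be independent and centered. On an extension of the space there are independent centered normal variables $G_i$ with the same variances such that $\mathbf E\max_j|\sum_{i\le j}(\xi_i-G_i)|^p\le C_p\sum_i\mathbf E|\xi_i|^p$.
- **(F2)** (Denisov, 1984; Imhof, 1984.) Given the time $t$ at which a Brownian motion $V$ attains its maximum over a compact interval, the two paths $s\mapsto V(t)-V(t\pm s)$ are independent meanders. Their laws are absolutely continuous with respect to that of $R$.
- **(F3)** (Barron, 1985.) Let $(\xi_j)$ be stationary and ergodic in a standard Borel space. Suppose that $(\xi_1,\dots,\xi_j)$ has density $g_j$ with respect to the $j$-fold product of a fixed probability measure. Then $j^{-1}\log g_j(\xi_1,\dots,\xi_j)$ converges almost surely to the limit of its expectations.
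- **(F4)** (Brascamp and Lieb, 1976; Klartag and Ordentlich, 2024, Theorem 1.1.) A random vector $\xi$ with a log-concave density relative to the standard normal law has Poincaré constant at most $1$. Consequently, for an independent standard normal vector $G$, we have $\operatorname{Var}\mathbf E(\varphi(\xi)\mid\rho\xi+\bar\rho G)\le\rho^2\operatorname{Var}\varphi(\xi)$.
- **(F5)** (Gross, 1975.) On Wiener space put $T_\rho\varphi(w)=\mathbf E\varphi(\rho w+\bar\rho W')$, so that $T_\rho T_{\rho'}=T_{\rho\rho'}$. For $\varphi\ge0$ let $\operatorname{Ent}\varphi=\mathbf E(\varphi\log\varphi)-\mathbf E\varphi\log\mathbf E\varphi$. Then $\operatorname{Ent}T_\rho\varphi\le\rho^2\operatorname{Ent}\varphi$.

### A.1 Two lemmas on the Bessel process

For $x,u>0$ and a continuous path $w$ on $[0,S]$ with $w(0)=0$, put $\mathcal Y=x+\rho w+\bar\rho W'$ and
$$q(x,w)=\mathbf E\big[\mathcal Y_S\mathbf 1\{\mathcal Y>0\text{ on }[0,S]\}\big],\qquad \Lambda(u;w)=\sqrt{\tfrac2\pi}\,u^{-3/2}\int_0^\infty q(x,w)\,xe^{-x^2/2u}\,dx .$$
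The function $u^{3/2}\Lambda(u;w)$ increases with $u$. Also, $q$ increases with $x$, so restricting the integral to $[x,\infty)$ gives
$$q(x,w)\le\sqrt{\pi u/2}\;e^{x^2/2u}\,\Lambda(u;w).\tag{5}$$
Write $\kappa=\rho^2\psi(\rho)/2$, so that $\delta(\rho)=1-2\kappa$.

**Lemma A.1.** *Fix $T>0$. For $0<u<T$, the path $X^u=(X_{u+s}-X_u)_{s\le T-u}$ has density $\Lambda(u;\cdot)$ with respect to Wiener measure. If $u_j\in[2^{-j},2^{1-j}]$ is deterministic, then almost surely*
$$j^{-1}\log\Lambda(u_j;X^{u_j})\to\kappa\log2 .$$

**Proof.** Given $R_u=x$, the law of $R_{u+\cdot}$ is that of a Brownian motion $\mathcal Y$ started at $x$, weighted by $x^{-1}\mathcal Y_{T-u}\mathbf 1\{\mathcal Y>0\}$. Before the weighting, $w=\rho(\mathcal Y-x)+\bar\rho B$ and $W'=\bar\rho(\mathcal Y-x)-\rho B$ are independent Brownian motions, and $\mathcal Y=x+\rho w+\bar\rho W'$. So $X^u$ has conditional density $q(x,\cdot)/x$. Integrating against the density $\sqrt{2/\pi}\,u^{-3/2}x^2e^{-x^2/2u}$ of $R_u$ proves the first claim.

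Put $\ell(u)=\log\Lambda(u;X^u)$. In the filtration of $(R,B)$, the process $X$ is a standard Brownian motion plus the drift $\rho\,dt/R_t$. Also $\mathbf ER_t^{-2}=1/t$. The innovation theorem and Girsanov's formula (Liptser and Shiryaev, 2001, Chapter 7) give
$$\mathbf E\ell(u)=\frac{\rho^2}2\int_u^T\mathbf E\Big[\mathbf E\big(R_t^{-1}\mid X_s-X_u,\ u\le s\le t\big)^2\Big]dt=\frac{\rho^2}2\int_u^T\psi_{u/t}\,\frac{dt}t .$$
The second equality is Brownian scaling, with $\psi_v=\mathbf E[\mathbf E(R_1^{-1}\mid X_s-X_v,\ v\le s\le1)^2]$. By martingale convergence, $\psi_v\uparrow\psi(\rho)$ as $v\downarrow0$. Hence $\mathbf E\ell(u)\sim\kappa\log(1/u)$.

Rescale the increments of $X$ over $[T2^{-i},T2^{1-i}]$, $i\ge1$, to paths on $[0,1]$. This sequence is stationary and ergodic, because it is a factor of the scaling action on a four-dimensional Brownian motion. Under Wiener measure the corresponding paths are i.i.d. By (F3), $\ell(T2^{-i})/i\to\kappa\log2$ almost surely.

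For $u'\le u$, the ratio $e^{\ell(u)-\ell(u')}$ has mean at most one. So $\mathbf P(\ell(u)>\ell(u')+x)\le e^{-x}$. Choose $i=j+O(1)$ with $T2^{-i-1}\le u_j\le T2^{-i}$. By the Borel–Cantelli lemma, eventually
$$\ell(T2^{-i})-\sqrt j\le\ell(u_j)\le\ell(T2^{-i-1})+\sqrt j .\qquad\square$$

Now fix $T>0$. By the Cameron–Martin theorem there is an equivalent measure $\tilde{\mathbf P}$ under which $W$ and $\tilde W'(t)=W'(t)-|t|/\bar\rho$ are independent Brownian motions on $[-T,T]$. The density $\Theta=d\mathbf P/d\tilde{\mathbf P}$ depends only on $W'$.

Let $\tau_T$ maximize $U$ over $[-T,T]$. It equals $\tau$ on $\{|\tau|<T\}$. For $0\le s\le T\mp\tau_T$, put
$$R^\pm(s)=U(\tau_T)-U(\tau_T\pm s),\qquad X^\pm(s)=W(\tau_T)-W(\tau_T\pm s).$$

**Lemma A.2.** *Given $\tau_T$, the law of each pair $(R^\pm,X^\pm)$ is absolutely continuous with respect to that of $(R,X)$ on the same time interval.*

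**Proof.** Under $\tilde{\mathbf P}$, the processes $U$ and $\tilde B=\bar\rho W-\rho\tilde W'$ are independent Brownian motions, and $W=\rho U+\bar\rho\tilde B$. Apply (F2) and the equivalence of the two measures. $\square$

### A.2 Proof of Lemma 3.1

We have $\mathbf ER_1^{-1}=\sqrt{2/\pi}$, $\mathbf ER_1^{-2}=1$, $\mathbf ER_1=2\sqrt{2/\pi}$ and $\mathbf ER_1^2=3$. Thus $\operatorname{Cov}(R_1^{-1},X_1)=\rho(1-4/\pi)$ and $\operatorname{Var}X_1=1+\rho^2(2-8/\pi)$. Projecting $R_1^{-1}$ on the span of $1$ and $X_1$ gives the lower bound.

Relative to the corresponding Brownian vector, $(R_{i/k})_{1\le i\le k}$ has density proportional to
$$x_1x_k\prod_{i<k}\big(1-e^{-2kx_ix_{i+1}}\big),\qquad x\in(0,\infty)^k .$$
This is log-concave, since $z\mapsto\log(1-e^{-z^2})$ is concave and increasing on $(0,\infty)$, and $\sqrt{xy}$ is concave. Applying (F4) to the normalized increments gives
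$$\operatorname{Var}\mathbf E\big(R_1^{-1}\mid X_{i/k},\ i\le k\big)\le\rho^2(1-2/\pi).$$
Let $k\to\infty$ through powers of two and use martingale convergence. $\square$

### A.3 Proof of Theorem 3.1

Write $\mu=\mu_\rho$, fix an integer $T\ge3$, and work on $\{|\tau|<T-1\}$. Let $r=2^{-j}$ with $j\ge2$. For a cell $I=[y,y+r)\subset[-T+1,T-1]$, define
$$w^+(s)=W(y+2r)-W(y+2r+s),\qquad w^-(s)=W(y-r)-W(y-r-s).$$
Each path runs until its time argument reaches $\pm T$. Put $\Gamma_u(I)=\Lambda(u;w^+)\Lambda(u;w^-)$. For fixed $I$ the two paths are independent Brownian motions, so $\mathbf E\Gamma_u(I)=1$.

*Step 1: the likelihood ratio at the cell of $\tau$.* Take $I=I_r$. The distances $u^+=y+2r-\tau$ and $u^-=\tau-y+r$ lie in $[r,2r]$ and are determined by $\tau$. Moreover, $w^\pm=X^\pm(u^\pm+\cdot)-X^\pm(u^\pm)$. Lemmas A.1 and A.2, together with the monotonicity of $u^{3/2}\Lambda(u;w)$, give almost surely
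$$\tfrac18\Gamma_r(I_r)\le\Lambda(u^+;w^+)\Lambda(u^-;w^-)=r^{-2\kappa+o(1)}\le8\,\Gamma_{2r}(I_r).\tag{6}$$

*Step 2: lower bound on the mass.* Since $\Gamma_{2r}(I)$ is a function of $W$,
$$\mathbf P\big(|\tau|<T-1,\ \mu(I_r)<j^{-2}r\,\Gamma_{2r}(I_r)\big)\le\sum_Ij^{-2}r\,\mathbf E\Gamma_{2r}(I)\le2Tj^{-2}.$$
By the Borel–Cantelli lemma and (6), $\mu(I_r)\ge r^{1-2\kappa+o(1)}$ almost surely.

*Step 3: upper bound on the mass.* For $A\in\mathbb N$ put $x_j=A2^{-j/2}j^{1/4}$. Let $G_A$ be the event that $|\tau|<T-1$, $\Theta\le A$, $U(\tau)-U(\pm T)\ge1/A$, and
$$U(\tau)-U(\tau+s)\le x_j\quad\text{for all }|s|\le2^{1-j}\text{ and all }j\ge2 .$$
By Lemma A.2 and the law of the iterated logarithm, these events increase to $\{|\tau|<T-1\}$, up to a null set.

On $G_A\cap\{\tau\in I\}$, both paths
$$x_j+U(y+2r)-U(y+2r+s),\qquad x_j+U(y-r)-U(y-r-s)$$
stay positive and end at a height of at least $1/A$. Under $\tilde{\mathbf P}$, they are conditionally independent given $W$. Changing measure and using (5), we get
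$$\mathbf P(G_A,\tau\in I\mid W)\le A^3q(x_j,w^+)\,q(x_j,w^-)\le\tfrac\pi2A^3e^{A^2\sqrt j}\,r\,\Gamma_r(I).$$

At $I=I_r$ the left side equals $\mu(I_r)\,\mathbf P(G_A\mid W,I_r)$. By martingale convergence the second factor tends to $\mathbf P(G_A\mid W,\tau)$, which is almost surely positive on $G_A$. So (6) gives $\mu(I_r)\le r^{1-2\kappa+o(1)}$ almost surely on $G_A$.

Letting $A$ and $T$ increase proves the limit. The statements on Hausdorff dimension follow from Billingsley's lemma (Bishop and Peres, 2017, Section 1.4). $\square$

### A.4 Proof of Theorem 3.2

We drop the index $n$ from $\rho_n$ and $r_n$. Suppose first that $c<\infty$, so that $\rho\to0$, and put $v=4c/\pi$.

*Step 1: an upper bound on the entropy.* We have $\mu_\rho(I)=T_\rho\varphi_I(W)$, where $\varphi_I(w)$ is the indicator that $w(t)-|t|$ is maximized in $I$. Hence $\mathbf E\ell_n=\sum_I\operatorname{Ent}T_\rho\varphi_I$. Fix $\rho'\in(0,1)$. For large $n$, (F5) gives
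$$\mathbf E\ell_n\le\frac{\rho^2}{\rho'^2}\Big(\mathbf E[-\log\nu(I_r)]-\mathbf E[-\log\mu_{\rho'}(I_r)]\Big),$$
where the last expectation refers to the model with parameter $\rho'$.

The first expectation is at most $\log(1/r)+O(1)$, because $\nu$ has a finite mean. By Theorem 3.1 and Fatou's lemma, the second is at least $(\delta(\rho')+o(1))\log(1/r)$. Thus $\limsup\mathbf E\ell_n\le c\,\psi(\rho')$. Letting $\rho'\to0$ and using Lemma 3.1,
$$\limsup\mathbf E\ell_n\le v/2.\tag{7}$$

*Step 2: a likelihood ratio that attains this bound.* Put $g(s)=\rho\sqrt{2/\pi}\,(s+r)^{-1/2}$, so that $\int_0^1g^2\to v/2$. For $I=[y,y+r)$, now let $w^+(s)=W(y+r)-W(y+r+s)$ and $w^-(s)=W(y)-W(y-s)$. Define
$$\Xi(I)=\int_0^1g\,dw^++\int_0^1g\,dw^--\int_0^1g^2\,ds .$$
Then $\mathbf Ee^{\Xi(I)}=1$ for each fixed $I$. Writing $\Xi_n=\Xi(I_r)$ and conditioning on $W$, we obtain
$$\mathbf Ee^{\Xi_n-\ell_n}\le\sum_I\nu(I)\,\mathbf Ee^{\Xi(I)}=1.\tag{8}$$

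We claim that $\Xi_n\rightsquigarrow N(v/2,v)$. Write $W(t)=\rho U(t)+\rho|t|+\bar\rho B'(t)$, where $B'=\bar\rho W-\rho W'$ is a Brownian motion independent of $U$. Given $U$, the contribution of $B'$ to the two integrals is centered normal, with variance tending to $v$. The contribution of $\rho|t|$ is $O(\rho^2)$.

On each side, the contribution of $U$ has the form $\rho^2\sqrt{2/\pi}\int_0^1(s+r)^{-1/2}\,dR^\pm(u+s)$ for some $u\in[0,r]$. For the Bessel process, integration by parts turns this integral into
$$\frac{R_{1+u}}{\sqrt{1+r}}-\frac{R_u}{\sqrt r}+\frac12\int_u^{1+u}\frac{R_t\,dt}{(t+r-u)^{3/2}} .$$
Fix $K>1$. By the law of the iterated logarithm, the boundary terms and the range $t\le Kr$ contribute $o(\log(1/r))$. For $t\ge Kr$ we have $1\le(t+r-u)/t\le1+1/K$. The ergodic theorem in logarithmic time gives $\int_r^1R_tt^{-3/2}dt\sim\mathbf ER_1\log(1/r)$.

Letting $K\to\infty$, we see that the display is asymptotic to $\sqrt{2/\pi}\log(1/r)$, almost surely and uniformly in $u$. The law of $U$ does not depend on $n$, so by Lemma A.2 each side contributes $2c/\pi+o_{\mathbf P}(1)$. The limiting mean of $\Xi_n$ is therefore $v-v/2$, and the claim follows.

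*Step 3: identifying the limit.* Since $\mathbf P(\ell_n<-x)\le e^{-x}$, the negative parts of $\ell_n$ are uniformly integrable. By (7), $(\ell_n)$ is then tight. Let $(\ell,\Xi)$ be a subsequential weak limit of $(\ell_n,\Xi_n)$. Fatou's lemma, (7) and (8) give
$$\mathbf E(\Xi-\ell)\ge0,\qquad\mathbf Ee^{\Xi-\ell}\le1 .$$
By strict convexity of the exponential, $\ell=\Xi$ almost surely. Thus $\ell_n\rightsquigarrow N(v/2,v)$, and
$$\mathbf E\|\mu_\rho-\nu\|_r=\mathbf E(1-e^{-\ell_n})_+\to2\Phi(\sqrt v/2)-1 .$$

Shifting $W$ by a Cameron–Martin path $\phi$ has the same effect on $U$ as shifting $W'$ by $\rho\phi/\bar\rho$. The latter shift changes the law of $W'$ by at most $(\rho/\bar\rho)\|\phi'\|_2$ in total variation. So $\|\mu_\rho-\nu\|_r$ is a $(\rho/\bar\rho)$-Lipschitz function of $W$ in the Cameron–Martin norm. By the Gaussian Poincaré inequality, its variance tends to zero. This settles the case $c<\infty$.

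Finally, $\mathbf E\|\mu_\rho-\nu\|_r$ is nondecreasing in $\rho$, because each $T_s$ is a contraction on $L^1$. The case $c=\infty$ follows by comparison with large finite $c$. $\square$

### A.5 Proof of Proposition 3.1

Given the data, the resampling noise has variances proportional to $\epsilon_i^2$. The next lemma removes this dependence on the data at a small cost.

**Lemma A.3.** *Let $J=2^l$ with $l\geq1$, and let $G_i\sim N(0,v_i)$, $i\le J$, be independent with $v_i>0$. Suppose that $K\ge1$ and $|\sum_{i\in D}(v_i-1)|\le K|D|^{1/2}$ for every dyadic block $D$. Then there are i.i.d. standard normal variables $G_i'$ such that*
$$\mathbf E\max_j\Big|\sum_{i\le j}(G_i-G_i')\Big|\le CKl^3 .$$

**Proof.** Write $v(D)$ and $G(D)$ for sums over $D$, and let $D_0$ be the whole index set. For a block $D$ with halves $D'$ and $D''$, put
$$\theta_D=\frac{v(D')}{v(D)},\qquad s_D^2=\frac{v(D')v(D'')}{v(D)},\qquad \xi_D=\frac{G(D')-\theta_DG(D)}{s_D}.$$
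The $\xi_D$ and $\xi=G(D_0)/v(D_0)^{1/2}$ are independent standard normal variables. Define
$$G'(D_0)=\sqrt J\,\xi,\qquad G'(D')=\tfrac12G'(D)+\tfrac12|D|^{1/2}\xi_D,\qquad G'(D'')=G'(D)-G'(D').$$
This is the midpoint construction of a standard normal random walk.

We have
$$|\theta_D-\tfrac12|\,|D|^{1/2}+\big|s_D-\tfrac12|D|^{1/2}\big|\le CK.$$
For $|D|\ge16K^2$ this holds because the three variances involved have relative error at most $\sqrt2K|D|^{-1/2}$. For smaller blocks it holds because $v(D)\le20K^2$.

Let $M$ be the maximum of $|\xi|$, all $|\xi_D|$ and all $|G'(D)|/|D|^{1/2}$, so that $\mathbf EM\le C\sqrt l$. The error $|G-G'|$ is at most $KM$ on $D_0$. It increases by at most $CKM$ from a block to either of its halves. An initial segment is a disjoint union of at most $l+1$ blocks, which gives the bound. $\square$

We now prove part (ii). Put $\lambda=m/n$ and $\omega^*=(\alpha_n^*+\beta_n^*)/2$. When $\alpha_n^*>\beta_n^*$, the index $k^*-k_0$ maximizes
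$$S(j)=\sum_{i\le k_0+j}w_i(Y_i-\omega^*)-\sum_{i\le k_0}w_i(Y_i-\omega^*)$$
over the admissible $j$.

*Step 1: localization.* Let $u_k=m^{-1}\sum_{i\le k}w_i$ and $\mathcal E(k)=\sum_{i\le k}w_i\epsilon_i$. Then $\max_k|u_k-k/n|\to0$ in probability. Since $\mathbf Ew_i^2\le2\lambda$, Kolmogorov's inequality given the weights yields $\max_k|\mathcal E(k)|=O_{\mathbf P}(\sqrt m)=o_{\mathbf P}(md)$.

After profiling out the two levels, $k^*$ maximizes
$$\frac{|\sum_{i\le k}w_iY_i-u_k\sum_iw_iY_i|}{2md\sqrt{u_k(1-u_k)}}=\frac{(u_k\wedge u_{k_0})(1-u_k\vee u_{k_0})}{\sqrt{u_k(1-u_k)}}+o_{\mathbf P}(1).$$
The remainder is uniform over admissible $k$, and the leading term has a well separated maximum at $u_{k_0}$. Hence $u_{k^*}-u_{k_0}\to0$ in probability, and
$$\alpha_n^*/d\to1,\qquad\beta_n^*/d\to-1,\qquad\theta:=\omega^*/d\to0\quad\text{in probability}.\tag{9}$$

If $|\theta|\le1/2$, then $S(j)\ge0$ forces
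$$|\mathcal E(k_0+j)-\mathcal E(k_0)|\ge\tfrac12md\,|u_{k_0+j}-u_{k_0}|.$$
By the inequalities of Chebyshev and Kolmogorov, this occurs for some $x\le|j|<2x$ with probability at most $CL/(\lambda x)$. Sum over $x=2^iAN$, $i\ge0$, and use $\lambda N\ge L$. The total is at most $C/A$, so $k^*-k_0=O_{\mathbf P}(N)$.

*Step 2: approximating the criterion.* Choose a power of two $J$ such that $J/N\to\infty$, $J\le N\log L$ and $J=o(n)$. The total weight of the $2J$ observations around $k_0$ is binomial with success probability $2J/n$. At a total variation cost of at most $2J/n$, we may therefore replace their weights by i.i.d. Poisson$(\lambda)$ variables, independent of the errors.

We treat the right side of $k_0$. The left side is handled in the same way, independently. With sums over $k_0<i\le k_0+j$,
$$S(j)=\lambda\sum\epsilon_i+\sum(w_i-\lambda)\epsilon_i-(1+\theta)\,d\lambda j-(1+\theta)\,d\sum(w_i-\lambda).$$
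Fix $p\ge4$. The following bounds are uniform over $j\le J$.

- By (F1), the first term is $\lambda\sqrt N\,W(j/N)+O_{\mathbf P}(\lambda J^{1/p})$. Here $W$ is built from the errors and from auxiliary randomness independent of the weights.
- For the second term, condition on $\mathcal G$. Since $\mathbf E|w_i-\lambda|^p\le C\lambda$, (F1) replaces the summands by $\sqrt\lambda\,G_i$ with $G_i\sim N(0,\epsilon_i^2)$. The error is $O_{\mathbf P}((\lambda J)^{1/p})$.
- By the Marcinkiewicz–Zygmund inequality and a union bound over blocks, Lemma A.3 applies to $v_i=\epsilon_i^2$ with $K=O_{\mathbf P}(J^{1/p})$. Interpolate the resulting walk by Brownian bridges. The second term becomes $\sqrt{\lambda N}\,W'(j/N)$, with a further error $O_{\mathbf P}(\sqrt\lambda\,J^{2/p})$. Given $\mathcal G$, the law of $W'$ is Wiener measure, so $W'$ is independent of $\mathcal G$.
- The last term is $O_{\mathbf P}(d\sqrt{\lambda J})=O_{\mathbf P}(\sqrt{\log L})$.

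Outside the window, $W$ and $W'$ are given independent increments. Since $\lambda\le1$ and $\lambda J\le2L\log L$, all these errors are $O_{\mathbf P}((L\log L)^{2/p})$. Divide by $\lambda Nd=(1+\lambda)\sqrt L$. For any prescribed $\eta'\in(0,1/2)$ and large enough $p$, we obtain
$$\max_{|j|\le J}\Big|\frac{S(j)}{\lambda Nd}-U(j/N)+\theta\,\frac jN\Big|=O_{\mathbf P}(L^{-1/2+\eta'}).\tag{10}$$

*Step 3: comparing the maximizers.* Almost surely, $s^{1/2+\eta'}\le R_s\le s^{1/2-\eta'}$ for all small $s$. Combine this with Lemma A.2, the uniqueness of $\tau$, and $U(t)/|t|\to-1$. There are random constants $0<c_1,c_2<\infty$, with laws free of $n$, such that
$$U(\tau)-U(t)\ge c_1\big(|t-\tau|\vee|t-\tau|^{1/2+\eta'}\big)\quad\text{for all }t,$$
and $U(\tau)-U(t)\le c_2|t-\tau|^{1/2-\eta'}$ for $|t-\tau|\le1$.

Put $t^*=(k^*-k_0)/N$. In (10), compare $t^*$ with the grid point nearest to $\tau$. Since $N\ge L$,
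$$U(\tau)-U(t^*)\le|\theta|\,|t^*-\tau|+O_{\mathbf P}(L^{-1/2+\eta'}).$$
By (9), $|\theta|\le c_1/2$ with probability tending to one. Hence $|t^*-\tau|^{1/2+\eta'}=O_{\mathbf P}(L^{-1/2+\eta'})$. Taking $\eta'$ small proves (ii).

For (i), repeat the argument with $w_i\equiv1$, $\lambda=1$ and $N=L$. The terms containing $w_i-\lambda$ vanish, and $U(t)$ is replaced by $W(t)-|t|$. $\square$

### A.6 The probability of a single split

**Lemma A.4.** *In the setting of Proposition 3.1(ii) with $m=n$, for every $\eta>0$,*
$$\max_{|k-k_0|\le L}\mathbf P(k^*=k)=O(L^{-1+\eta}).$$

**Proof.** Fix $k$ and a small $\eta'>0$. Let $\bar\alpha$ and $\bar\beta$ be the weighted means of the responses on the two sides of $k$. Outside an event of probability $O(L^{-2})$, the following hold:

- each side receives at least a fixed positive fraction of the draws, and $\bar\alpha\ne\bar\beta$;
- $w_i\le L^{\eta'}$ whenever $|i-k|\le L$;
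- $|\bar\alpha|\vee|\bar\beta|\le2dL^{\eta'}$.

The first two follow from binomial tail bounds and the continuity of the error law. The third follows from $d\ge n^{-1/2}$ and the bound $\mathbf E|\sum w_i\epsilon_i|^p\le C_pn^{p/2}$ on either side, with $p$ large.

If also $k^*=k$, then $k$ is optimal for the levels $(\bar\alpha,\bar\beta)$. So, for one of the signs $s=\pm1$ and all $1\le j\le L$,
$$s\sum_{i=k+1}^{k+j}w_i\epsilon_i\le3dL^{2\eta'}j,\qquad-s\sum_{i=k-j+1}^{k}w_i\epsilon_i\le3dL^{2\eta'}j.\tag{11}$$

The $2\lfloor L\rfloor$ weights in (11) have a bounded density relative to i.i.d. Poisson$(1)$ weights. Indeed, at total weight $y$ this density is
$$\mathbf P\big(\mathrm{Poisson}(n-2\lfloor L\rfloor)=n-y\big)\big/\mathbf P\big(\mathrm{Poisson}(n)=n\big)\le C.$$
For Poisson weights, the two events in (11) are independent. By (F1), each walk stays within $L^{\eta'}$ of a Brownian motion of variance $2$ throughout $[0,\lfloor L\rfloor]$, outside an event of probability $O(L^{-2})$.

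For $x,y>0$, the reflection formula gives
$$\mathbf P(B_t\le x+yt,\ t\le T)=\Phi\Big(y\sqrt T+\frac x{\sqrt T}\Big)-e^{-2xy}\,\Phi\Big(y\sqrt T-\frac x{\sqrt T}\Big)\le\frac x{\sqrt T}+2xy .$$
Each event in (11) therefore has probability $O(L^{3\eta'-1/2})$. Take $\eta'\le\eta/6$. $\square$

### A.7 Proofs of Proposition 5.1 and Theorem 5.1

Call a sequence of designs *regular about $z_n$ at rate $m$* if the following two conditions hold.

- The fractions of points up to $a$, $z_n$ and $b$ tend to $F(a)$, $F(\zeta_0)$ and $F(b)$.
- For every $A$, uniformly over intervals of length $h/m$ within $AL/m$ of $z_n$, the number of design points in the interval is $(1+o(1))f(\zeta_0)hn/m$.

The observed design is regular in probability about $\zeta_0$, at both rates $m$ and $n$. To see this, apply Chernoff's bound on a grid whose mesh is a small multiple of $h/m$. There are $O(L)$ grid intervals, each with expected count at least a constant times $L^{\eta_0}$.

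Put $r_0=f(\zeta_0)h/L$ and $\nu_n(j)=\nu([jr_0,(j+1)r_0))$.

**Lemma A.5.** *Consider model (3) with change-point $z_n$ and a design regular about $z_n$ at rate $n$. Then*
$$\sum_j\big|\mathbf P\big(n(\hat\zeta_n-z_n)\in[jh,(j+1)h)\big)-\nu_n(j)\big|\to0 .$$

**Proof.** With probability tending to one, $\hat\zeta_n=Z_{(\hat k)}$. Pull the bins back by the map $t\mapsto n(Z_{(k_0+\lfloor Lt\rfloor)}-z_n)$. For $|j|\le A/r_0$ this gives consecutive intervals of length $(1+o(1))r_0$, and the interval of index $0$ starts within $1/L$ of the origin.

Apply Proposition 3.1(i) with $\eta=\eta_0/2$. Since $L^{-1+\eta}=o(r_0)$ and $\nu$ has a bounded density, the probability that an endpoint of these intervals separates $(\hat k-k_0)/L$ from $\tau_0$ tends to zero. By continuity and positivity of the density, the $j$th interval has $\nu$-mass $(1+o(1))\nu_n(j)$, uniformly in $j$. Let $A\to\infty$. $\square$

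Averaging over the design, we may replace the sampling probabilities in $e_n$ by $\nu_n(j)$. The lemma also gives $\hat\zeta_n-\zeta_0=O_{\mathbf P}(L/n)$.

**Proof of Proposition 5.1.** By the unweighted version of (9), the centered residuals differ from the errors by $o_{\mathbf P}(1)$, uniformly. Their empirical moments therefore converge to those of $\epsilon$, and the fitted model has parameter $\hat L=(1+o_{\mathbf P}(1))L$.

The bootstrap design is regular in probability about $\hat\zeta_n$ at rate $n$. For Scheme 2 this follows from $\hat\zeta_n-\zeta_0=O_{\mathbf P}(L/n)$. For Scheme 3 it follows from Chernoff's bound and the conditions on $\hat F_n$.

Apply Lemma A.5 conditionally on the data and the bootstrap design, along subsequences. Replacing $\hat L$ by $L$ rescales $\nu$ by a factor $1+o(1)$, which changes it by $o(1)$ in total variation. $\square$

**Proof of Theorem 5.1.** We may take the design to be deterministic and regular at both rates. Use Proposition 3.1(ii) with $\eta=\eta_0/4$, and let $\mu^*$ be the bootstrap law of $t^*=(k^*-k_0)/N$.

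Put $r=r_0/(1+\lambda)$. Then $\rho^2\log(1/r)\to c$. Choose dyadic meshes $r_\pm$ such that
$$r_-/r\to0,\qquad r_+/r\to\infty,\qquad\log r_\pm\sim\log r,\qquad r_-\ge L^{-1+\eta_0/2}.$$
For either mesh, $t^*$ and $\tau$ lie in the same cell with probability tending to one. Conditioning on $\mathcal G$ and applying Theorem 3.2, we get, in probability,
$$\|\mu^*-\mu_\rho\|_{r_\pm}\to0,\qquad\|\mu^*-\nu\|_{r_\pm}\to2\Phi(\sqrt{c/\pi})-1.\tag{12}$$

Let $D_j$ be the preimage of the $j$th bin under $t\mapsto m(Z_{(k_0+\lfloor Nt\rfloor)}-\hat\zeta_n)$. On any compact set these data-dependent intervals have length $(1+o_{\mathbf P}(1))r$, uniformly. The interval $D_0$ starts at $(\hat k-k_0)/N=O_{\mathbf P}(\lambda)$. By tightness it is enough to argue on $[-A,A]$ and then let $A\to\infty$.

*The case $c<\infty$.* Here $\lambda\to0$, so continuity of the density of $\nu$ gives
$$e_n=\tfrac12\sum_j|\mu^*(D_j)-\nu(D_j)|+o_{\mathbf P}(1).$$

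The $D_j$ that contain a point of $r_+\mathbb Z$ lie within $2r$ of that grid. This deterministic neighborhood has vanishing $\nu$-mass and, by the coupling, vanishing expected $\mu^*$-mass. Every other $D_j$ lies in a single cell of mesh $r_+$. Hence
$$e_n\ge\|\mu^*-\nu\|_{r_+}-o_{\mathbf P}(1).$$

For the reverse inequality, let $E$ be the union of the cells of mesh $r_-$ that contain an endpoint of some $D_j$. Then $\nu(E)\to0$ in probability, and
$$e_n\le\|\mu^*-\nu\|_{r_-}+\mu^*(E)+\nu(E)+o_{\mathbf P}(1).$$
For any $K$, $\mu_\rho(E)$ is at most $K\nu(E)$ plus the $\mu_\rho$-mass of the cells with $\mu_\rho(I)>K\nu(I)$. This last mass has expectation $\mathbf P(\ell_n>\log K)$, and $(\ell_n)$ is tight by Theorem 3.2. So $\mu_\rho(E)\to0$ in probability, and by (12) the same holds for $\mu^*(E)$. The two inequalities and (12) give the limit.

*The case $c=\infty$.* By (12) there is a random union $E$ of cells of mesh $r_+$ with $\mu^*(E)\to1$ and $\nu(E)\to0$ in probability. The density of $\nu$ is positive, so $E\cap[-A,A]$ has Lebesgue measure $o_{\mathbf P}(1)$. Since $r=o(r_+)$, this set meets only $o_{\mathbf P}(1/r)$ of the $D_j$.

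The corresponding bins have total $\nu_n$-mass $o_{\mathbf P}(1)$, because $\nu_n(j)\le Cr$. Their bootstrap mass is at least $\mu^*([-A,A])-o_{\mathbf P}(1)$. Thus $e_n\to1$ in probability. $\square$

### A.8 Proof of Proposition 6.1

Put $V=\rho W+\bar\rho W'$, and work on $\{2/T<\tau'<T\}$ with $j$ large. Given $\tau'=t$, the path $s\mapsto1-V(t-s)$ is a three-dimensional Bessel bridge from $0$ to $1$, by the time reversal theorem of Williams (1974). Its restriction to $[0,t-1/T]$ is absolutely continuous with respect to the law of $R$. This takes the place of Lemma A.2.

Follow Section A.3, using only the path $w^-$, stopped when its time argument reaches $1/T$. Put $\Gamma_u(I)=\Lambda(u;w^-)$. Steps 1 and 2 show that the cell containing $\tau'$ has mass at least $r^{1-\kappa+o(1)}$.

In Step 3, let $G_A$ require that $1-V(1/T)\ge1/A$, and that $1-V(\tau'-s)\le x_j$ for $0\le s\le2^{1-j}$ and all $j$ with $2^{1-j}<1/T$. On $G_A\cap\{\tau'\in I\}$, the path $x_j+V(y-r)-V(y-r-s)$ stays positive and ends at a height of at least $1/A$. In addition, $V(y-r)\in[1-x_j,1]$. Given $W$ and the increments of $W'$ after time $1/T$, this last event has probability at most $x_j\sqrt T/\bar\rho$. By (5),
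$$\mathbf P(G_A,\tau'\in I\mid W)\le Cx_j\,q(x_j,w^-)\le r^{1-o(1)}\,\Gamma_r(I).$$
The rest of Step 3 is unchanged. The dimension is therefore $1-\kappa=(1+\delta(\rho))/2$. $\square$

## References

Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. *Econometrica* 73, 1175–1204.

Antoch, J., Hušková, M. and Veraverbeke, N. (1995). Change-point problem and bootstrap. *J. Nonparametr. Stat.* 5, 123–144.

Bai, J. (1994). Least squares estimation of a shift in linear processes. *J. Time Ser. Anal.* 15, 453–472.

Barron, A. R. (1985). The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Ann. Probab.* 13, 1292–1303.

Benjamini, I. and Shamov, A. (2018). Where does a random process hit a fractal barrier? *Electron. Commun. Probab.* 23, no. 25.

Bishop, C. J. and Peres, Y. (2017). *Fractals in Probability and Analysis*. Cambridge University Press.

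Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Burdzy, K. and Nualart, D. (2002). Brownian motion reflected on Brownian motion. *Probab. Theory Related Fields* 122, 471–493.

Cho, H. and Kirch, C. (2022). Bootstrap confidence intervals for multiple change points based on moving sum procedures. *Comput. Statist. Data Anal.* 175. arXiv:2106.12844.

Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. *Theory Probab. Appl.* 28, 821–824.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1061–1083.

Hušková, M. and Kirch, C. (2008). Bootstrapping confidence intervals for the change-point of time series. *J. Time Ser. Anal.* 29, 947–972.

Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *J. Appl. Probab.* 21, 500–510.

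Kahane, J.-P. and Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22, 131–145.

Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.

Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer.

Mallein, B. and Miłoś, P. (2018). Brownian motion and random walk above quenched random wall. *Ann. Inst. H. Poincaré Probab. Statist.* 54, 1877–1916.

Sakhanenko, A. I. (1985). Estimates in an invariance principle (in Russian). *Trudy Inst. Mat. (Novosibirsk)* 5, 27–44.

Seijo, E. and Sen, B. (2011). Change-point in stochastic design regression and the bootstrap. *Ann. Statist.* 39, 1580–1607. arXiv:1101.1032.

Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.* 38, 1953–1977.

Williams, D. (1974). Path decomposition and continuity of local time for one-dimensional diffusions, I. *Proc. London Math. Soc.* 28, 738–768.

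Yao, Y.-C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. *Ann. Statist.* 15, 1321–1328.

Yu, P. (2014). The bootstrap in threshold regression. *Econometric Theory* 30, 676–714.
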